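# Learning to Be Imprecise: Sub-Calibration under an Unknown Data Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** How imprecise should a forecaster be who does not know how imprecise the data are? When outcomes are drawn from probabilities that vary within a known set, a forecaster who announces this set can insure every decision problem at a premium equal to its imprecise entropy. We ask how well this can be done from the outcomes alone. For any fixed number $k$ of labels, we construct a sequential forecaster that is sub-calibrated and charges no more than the imprecise entropy of the unknown set, for all bounded losses at once, up to a total error of $O(\sqrt{T\log T})$ in $T$ rounds. For $k\ge4$ this rate is optimal, including the logarithm. With features, the forecaster matches the premiums of the generalized Bayes rule. Imprecise forecasts are essential for this rate: for $k\ge5$, precise forecasts incur an error of $\Omega(T^{2/3})$ even for sub-calibration without groups, and so do forecasts whose width is fixed in advance.

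## 1 Introduction

Fröhlich and Williamson (2024a) evaluate an imprecise forecast as one would evaluate an insurer. The forecast recommends an action and quotes a premium for the resulting loss, and it is *sub-calibrated* if the premiums cover the losses under the data model. When the data model is parameterized by a known set of probabilities $\mathcal P$, they identify a canonical forecast: $\mathcal P$ itself or, with features, its generalized Bayes rule (GBR). It is calibrated for every loss, and no calibrated competitor with the same information is cheaper (their Proposition 3.8).

This answer requires knowing $\mathcal P$. Their experiments estimate it from group labels, which reveal the probability behind each datum. Without such labels $\mathcal P$ cannot be identified. We ask whether its *guarantees* can be obtained nonetheless, and whether imprecise forecasts help in obtaining them.

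In the limit of many rounds, the first question is settled by Foster and Vohra (1998), whose randomized precise forecasts become calibrated on every sequence. But the standard bound on their total error is of order $T^{k/(k+1)}$ for $k$ labels, and even for two labels the error must grow polynomially faster than $\sqrt T$ (Qiao and Valiant, 2021; Dagan et al., 2025). The substance of both questions therefore lies in the rate.

Our main result is that the optimal total error is $\Theta(\sqrt{T\log T})$ for every fixed $k\ge4$ (Propositions 3.1 and 3.2). Once the forecaster may be as imprecise on average as the data are, the number of labels no longer affects the exponent. Any fixed fraction of this imprecision is already enough. We extend the guarantee to the GBR (Proposition 3.3). We then show that for $k\ge3$, precise forecasts are polynomially worse even under the weakest notion of sub-calibration (Proposition 4.1), and that the rate is lost under two natural stricter benchmarks (Proposition 4.2).

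### 1.1 Upper Expectations and Data Models

We identify the $k\ge2$ labels with the unit vectors $e_1,\dots,e_k\in\mathbb R^k$, and write $\Delta$ for their convex hull, $|\cdot|$ for the Euclidean norm, and $v_+=\max(v,0)$. A gamble is a vector $z\in\mathbb R^k$. Its upper expectation under a nonempty set $\mathcal Q\subseteq\Delta$ is
$$\overline R_{\mathcal Q}(z)=\sup_{q\in\mathcal Q}z\cdot q .$$
A loss $\ell$ is a finite family of gambles $\ell_a\in[0,1]^k$, one for each action $a$. Given the forecast $\mathcal Q$, the agent takes the MinMax action $a_{\mathcal Q}\in\arg\min_a\overline R_{\mathcal Q}(\ell_a)$, with ties broken by a fixed order. The premium is the *imprecise entropy*
$$\overline H_\ell(\mathcal Q)=\min_a\overline R_{\mathcal Q}(\ell_a).$$

We use the non-stationary, locally precise data model of Fröhlich and Williamson (2024b). The outcomes $y_1,\dots,y_T$ are independent, with arbitrary laws $p_1,\dots,p_T\in\Delta$, and $\mathcal P=\{p_1,\dots,p_T\}$. Replacing $\mathcal P$ by a larger set would only make our task easier.

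## 2 Insurance under an Unknown Data Model

In round $t$, a *forecaster* announces a nonempty closed convex set $\mathcal Q_t\subseteq\Delta$. This set is a measurable function of $y_1,\dots,y_{t-1}$ and of a random seed that is independent of the data. The forecaster knows $k$ and $T$, but neither the $p_t$ nor the loss.

**Desideratum 2.1.** *For every loss, the premiums should cover the losses, and their total should not exceed what a forecaster who announces $\mathcal P$ would charge.*

The forecaster's net payment in round $t$ is $d_t=\ell_{a_{\mathcal Q_t}}\cdot y_t-\overline H_\ell(\mathcal Q_t)$.

**Definition 2.2 (Deficit).** *The deficits without and with groups are*
$$D_\ell=\sum_{t=1}^Td_t,\qquad D^+_\ell=\sum_{\mathcal Q}\Big(\sum_{t:\,\mathcal Q_t=\mathcal Q}d_t\Big)_+ .$$

A constant forecast is sub-calibrated under $\mathcal P$, in the sense of Fröhlich and Williamson (2024a, Definition 3.2), exactly when $\mathbb ED_\ell\le0$ along every sequence from $\mathcal P$. The quantity $D_\ell^+$ requires each announced set to cover its own losses. It bounds the deficit on every coarser partition of the rounds. In particular, it bounds $D_\ell$ and the deficit on the action-induced partition.

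If a constant forecast $\mathcal Q$ is sub-calibrated, then $\overline H_\ell(\mathcal Q)\ge\overline R_{\mathcal P}(\ell_{a_{\mathcal Q}})\ge\overline H_\ell(\mathcal P)$. This makes $\overline H_\ell(\mathcal P)$ the benchmark for the premiums.

**Definition 2.3 (Overcharge and error).** *The overcharge and the error of a forecaster are*
$$O_\ell=\sum_{t=1}^T\overline H_\ell(\mathcal Q_t)-T\,\overline H_\ell(\mathcal P),\qquad \operatorname{Err}_T=\sup_{p_1,\dots,p_T}\ \sup_\ell\ \max\{\mathbb ED_\ell^+,\ \mathbb EO_\ell\}.$$

**Example 2.4.** Suppose it rains independently with probability $1/2$ on each day. The vacuous forecast $[0,1]$ has no deficit, but it overcharges by $T/2$ for a contract that pays $1$ on rainy days. A good forecaster must therefore be nearly precise on typical coin-flip sequences.

Each such sequence is also the sure outcome of a data model with $p_t\in\{0,1\}$, whose convex hull is $[0,1]$. So we cannot ask the forecaster to recover $\mathcal P$. Nor can we ask it to cover the losses separately on each hidden group $\{t:p_t=p\}$. This is why the groups in Definition 2.2 are formed from the forecasts.

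## 3 Learning the Imprecision

Write $\bar p=\frac1T\sum_tp_t$. For $\varepsilon\in(0,1]$, let $\mathcal P_\varepsilon=(1-\varepsilon)\bar p+\varepsilon\mathcal P$ be the data model shrunk towards its mean.

**Proposition 3.1 (Sub-calibration without overcharge).** *For every $k$, $T$ and $\varepsilon\in(0,1]$ there is a forecaster such that, for all $p_1,\dots,p_T$, both*
$$\mathbb E\sup_\ell D^+_\ell\qquad\text{and}\qquad\mathbb E\sup_\ell\Big(\sum_t\overline H_\ell(\mathcal Q_t)-T\,\overline H_\ell(\mathcal P_\varepsilon)\Big)$$
*are at most $C_{k,\varepsilon}\sqrt{T\ln(2T+1)}$, where $C_{k,\varepsilon}=164\,k\,\big(320(k+1)/\varepsilon\big)^{(k-1)/2}$.*

Appendix A.2 contains the proof. Taking $\varepsilon=1$ bounds $\operatorname{Err}_T$. The supremum over losses is inside the expectation, so the loss may be chosen after the whole run has been seen. Adding the two bounds shows that the agent's total loss is at most $T\overline H_\ell(\mathcal P_\varepsilon)$ up to the same order of error.

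### 3.1 The Forecaster

A calibrated forecaster pays for sampling noise once for each distinct forecast it uses. It therefore wants to cover the simplex with few large sets, but large sets are expensive. The construction rests on the observation that variation in the data pays for them. For any gamble $z$, the benchmark exceeds the expected loss by
$$\sum_t\big(\overline R_{\mathcal P}(z)-z\cdot p_t\big).$$
Every term is nonnegative. If the observed frequencies on two sets of rounds differ in the direction $z$, this sum must be large, and the forecaster can afford to be imprecise in that direction.

We record what is affordable, in all directions at once, in an origin-symmetric convex body $Z\subseteq\mathbb R^k$, which we call the *reserve*. Let $\|\cdot\|_Z$ be the norm with unit ball $Z$, and let $\mathbb B$ be the Euclidean unit ball. Fix a real parameter $n\ge1$ and put $\delta=\varepsilon/(64(k+1))$. The forecaster starts with $Z=\mathbb B$ and works in epochs.

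**F1. Cells.** At the start of an epoch, divide $\Delta$ into the shells
$$\{p:n\|p\|_Z\le1\}\quad(i=0),\qquad\{p:2^{i-1}<n\|p\|_Z\le2^i\}\quad(i\ge1).$$
In shell $i$, put $w=2^i/n$ and take a maximal set of points whose pairwise $Z$-distances exceed $\delta w$. Each such point $c$ gives a cell $\mathcal C_j=\Delta\cap(c+\delta wZ)$ with weight $w_j=w$. The cells cover $\Delta$.

**F2. Forecasts.** Let $n_j$ be the number of uses of cell $j$ so far in this epoch, and $S_j$ the sum of the outcomes in those rounds. Let $m_j$ be the Euclidean projection of $S_j$ onto $n_j\mathcal C_j$, and $r_j=S_j-m_j$. Choose a distribution $\mu$ on the cells such that
$$\sum_j\mu_jw_j\big(r_j\cdot p-\overline R_{\mathcal C_j}(r_j)\big)\le0\quad\text{for all }p\in\Delta.\tag{1}$$
Draw $j_t\sim\mu$ and announce $\mathcal Q_t=\mathcal C_{j_t}$.

**F3. Update.** End the epoch as soon as $\sum_jn_jw_j\ge30$, and replace $Z$ by the Minkowski sum
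$$\frac k{k+1}Z+\sum_j[-m_j,m_j]+\mathbb B .$$

A distribution satisfying (1) exists by the minimax theorem, because for each $p$, a cell containing $p$ makes the bracket nonpositive.

Step F2 is a weighted form of Blackwell's (1956) approachability strategy. It keeps the frequencies observed under each cell close to that cell. Step F3 withdraws a share of the reserve to pay for the width just used, and deposits the variation just observed. An epoch can be short only if it multiplies the volume of the reserve by a constant factor. For $n$ of order $T/\log T$, this leaves $O(\log T)$ epochs, each contributing noise of order $\sqrt n$.

### 3.2 The Optimal Rate

The logarithm comes from the number of scales through which the reserve may have to grow. No forecaster can avoid it.

**Proposition 3.2 (Optimality).** *There is an absolute constant $c>0$ such that, for $k\ge4$ and all sufficiently large $T$, every forecaster has $\operatorname{Err}_T\ge c\sqrt{T\ln T}$. For $k\in\{2,3\}$, every forecaster has $\operatorname{Err}_T\ge c\sqrt T$.*

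We prove this in Appendix A.3. The probabilities move along a parabola in geometrically growing steps. At each step, the past variation is too small to pay for a forecast that would also cover the next step. The forecaster must therefore use of the order of $\log T$ different families of forecasts, and it pays for noise in each.

### 3.3 The Link to the Generalized Bayes Rule

Now let the pairs $(x_t,y_t)$ be independent with laws $P_t$ from an unknown set $\mathcal P$, where $x_t$ lies in a finite set $\mathcal X$. The forecaster sees $x_t$ before announcing $\mathcal Q_t\subseteq\Delta$. The loss may depend on the feature, and we write $\ell^x$ for the loss in force at $x$. In $D^+_\ell$ we now group the rounds by the pair $(x_t,\mathcal Q_t)$. The GBR forecast is
$$\mathcal P_{|x}=\{P(Y=\cdot\mid X=x):P\in\mathcal P,\ P(X=x)>0\}.$$

**Proposition 3.3 (Matching the GBR).** *There is a forecaster such that, for every $\mathcal P$ and all $P_1,\dots,P_T\in\mathcal P$, both*
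$$\mathbb E\sup_\ell D^+_\ell\qquad\text{and}\qquad\mathbb E\sup_\ell\sum_t\Big(\overline H_{\ell^{x_t}}(\mathcal Q_t)-\overline H_{\ell^{x_t}}(\mathcal P_{|x_t})\Big)$$
*are at most $C_{k,1}\sqrt{|\mathcal X|\,T\ln(2T+1)}$.*

See Appendix A.4. The bound requires no group labels and does not depend on the size or shape of $\mathcal P$.

## 4 The Need for Imprecise Forecasts

For precise forecasts, $\sup_\ell D^+_\ell$ is the classical calibration error up to factors depending on $k$. Known lower bounds therefore already separate them from Proposition 3.1.

One might suspect that this separation is due to the groups, which penalize a forecaster for using many distinct values. The deficit $D_\ell$ carries no such penalty, and it also forgives underconfidence. The separation persists nevertheless. Define the width of a forecast and an exponent by
$$\operatorname{wd}(\mathcal Q)=\max_{q,q'\in\mathcal Q}\tfrac12\|q-q'\|_1,\qquad\alpha_k=\begin{cases}3/5&k\in\{3,4\},\\2/3&k\ge5.\end{cases}$$

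**Proposition 4.1 (Narrow forecasts run a deficit).** *Let $k\ge3$. Suppose a forecaster satisfies*
$$\mathbb ED_\ell\le\eta\qquad\text{and}\qquad\mathbb E\sum_t\operatorname{wd}(\mathcal Q_t)\le\eta$$
*for all losses and all $p_1,\dots,p_T$. Then $\eta\ge cT^{\alpha_k}$ for sufficiently large $T$, where $c>0$ is an absolute constant.*

The argument is given in Appendix A.5. It applies to precise forecasts, which have width zero. It also rules out widths that are fixed in advance. Indeed,
$$\operatorname{wd}(\mathcal Q)\le\tfrac12\sum_{i=1}^k\big(\overline R_{\mathcal Q}(e_i)+\overline R_{\mathcal Q}(\mathbf 1-e_i)-1\big),\tag{2}$$
so on i.i.d. data the total width is at most $k\sup_\ell\mathbb EO_\ell$. If the widths do not depend on the data, the worst-case expected deficit or overcharge is therefore at least $cT^{\alpha_k}/k$.

The assumption $k\ge3$ is necessary. For two labels, precise forecasts achieve $\sup_\ell|D_\ell|$ of order $\sqrt T$ up to logarithmic factors (Okoroafor et al., 2025).

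### 4.1 Stricter Benchmarks

There are two natural ways to ask for more than Desideratum 2.1. We could forbid cheap rounds from subsidizing expensive ones. With features, we could also compare the premiums with the optimal IP score of Fröhlich and Williamson (2024a). This quantity, $\operatorname{IP\text{-}Score}^*(\ell,\mathcal P)$, is the smallest worst-case expected loss over $\mathcal P$ of a forecast that depends only on $x$.

**Proposition 4.2.** *Let $k\ge3$ and let $T$ be sufficiently large. Each hypothesis below is required for all losses and all sequences of laws, and $c>0$ is an absolute constant.*

1. *Without features, if $\mathbb ED_\ell^+\le\eta$ and $\mathbb E\sum_t\big(\overline H_\ell(\mathcal Q_t)-\overline H_\ell(\mathcal P)\big)_+\le\eta$, then $\eta\ge cT^{4/7}$.*
2. *With $|\mathcal X|=k$, if $\mathbb ED_\ell\le\eta$ and $\mathbb E\sum_t\overline H_{\ell^{x_t}}(\mathcal Q_t)\le T\operatorname{IP\text{-}Score}^*(\ell,\mathcal P)+\eta$, then $\eta\ge cT^{\alpha_k}/k$.*

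Both parts are proved in Appendix A.6. By the first, an optimal forecaster must sometimes announce probabilities outside the convex hull of $\mathcal P$. The second is a sequential counterpart of the tension between optimal score and calibration found by Fröhlich and Williamson (2024a, Proposition 3.5). Here the tension appears as a gap between rates.

## 5 Related Work

The closest work is Fröhlich and Williamson (2024a), from which we take the premium, sub-calibration and the GBR benchmark. Grünwald and Halpern (2011) earlier defined calibration for sets of probabilities and related it to conditioning. The theory in both papers treats the set as known. Fierens et al. (2009) estimate a set of measures along subsequences, under restrictions on how the measures are selected. Kosoy (2017) proves asymptotic guarantees for a countable family of incomplete models.

Interval forecasts have been used in sequential binary prediction before. Zhao and Ermon (2021) use them to insure an agent's decisions. Gupta and Ramdas (2022) show that intervals of a prescribed width permit faster calibration without randomization. In our problem the permitted width and shape are determined by the unknown data model. Adapting to an unknown set of moves by nature is also the theme of opportunistic approachability (Bernstein et al., 2014; Marinov et al., 2026), where the target is defined through a given response function.

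For precise binary calibration, Dagan et al. (2025) prove a lower bound of order $T^{0.543}$ against oblivious adversaries. For later progress see Dai and Fishelson (2026) and *Optimal Sequential Calibration* (2026), and for many labels see *Sharp Bounds for High-Dimensional Online Calibration* (2027). Liu et al. (2026) give precise forecasters whose error adapts to the amount of non-stationarity. Our error bound does not grow with the non-stationarity, which is absorbed by the width of the forecasts. For precise forecasts, the two-sided quantity $\sup_\ell|D_\ell|$ is the proper calibration error of Okoroafor et al. (2025).

Several of our tools are borrowed. Calibration through approachability is due to Foster (1999) and Mannor and Stoltz (2010). Counting epochs by the growth of a volume is familiar from linear bandits (Abbasi-Yadkori et al., 2011). Our lower bounds follow the usual pattern of first forcing many different forecasts and then charging each for its noise (Qiao and Valiant, 2021; Collina et al., 2026). To our knowledge, the problem and the use of a reserve to finance imprecision are new.

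## 6 Discussion

An imprecise data model cannot be recovered from unlabeled outcomes, but its insurance guarantees can be matched at almost the rate at which a single probability is estimated. This gives a reason for imprecise forecasts that rests only on observed performance: with three or more labels, precise forecasts cannot come within a logarithmic factor of this rate. The imprecision involved also has a definite meaning. Up to the error term, the forecasts are on average no wider than the data model, so they become precise on average when the data are i.i.d.

Three questions remain open. First, our constant and the number of cells are exponential in $k\log k$, so the forecaster is not practical as it stands. We do not know whether polynomial dependence on $k$ is possible. Second, for $k\in\{2,3\}$ our bounds differ by a factor of $\sqrt{\log T}$. Third, Proposition 3.3 treats each feature value separately, and large feature spaces will require a benchmark based on a hypothesis class.

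## A Appendix

### A.1 Two Geometric Lemmas

Put $M=(5/\delta)^{k-1}$. Note that the reserve always contains $\mathbb B$.

**Lemma A.1.** *The cells of an epoch with reserve $Z$ satisfy:*

1. $\mathcal C_j-\mathcal C_j\subseteq2\delta w_jZ$;
2. $w_j\le2$, *and* $w_j\le4\|q\|_Z+1/n$ *for every* $q\in\mathcal C_j$;
3. $\sum_j1/w_j\le2Mn$.

*Proof.* Part 1 follows from the definition of the cells.

For part 2, shell $0$ has $w=1/n\le1$. Since $\|p\|_Z\le|p|\le1$ on $\Delta$, a nonempty shell $i\ge1$ has $w<2$. Every point of one of its cells has $Z$-norm at least $w/2-\delta w\ge w/4$.

For part 3, let $Z_0=\{v\in Z:\mathbf 1\cdot v=0\}$, which has dimension $k-1$. As $c$ ranges over the chosen points of one shell, the sets $c+(\delta w/2)Z_0$ are disjoint. Any two points of the shell are within $Z$-distance $2w$, so these sets lie in a translate of $(2w+\delta w/2)Z_0$. Comparing volumes, the shell has at most $(1+4/\delta)^{k-1}\le M$ cells. Hence $\sum_j1/w_j\le Mn\sum_{i\ge0}2^{-i}$. ∎

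**Lemma A.2.** *For an origin-symmetric convex body $Z$ and finitely many vectors $m_j$,*
$$\operatorname{vol}\Big(Z+\sum_j[-m_j,m_j]\Big)\ge\Big(1+\sum_j\|m_j\|_Z\Big)\operatorname{vol}(Z).$$

*Proof.* Let $m\ne0$, and let $a$ be the $(k-1)$-dimensional volume of the projection of $Z$ onto $m^\perp$. Every chord of $Z$ parallel to $m$ has length at most $2|m|/\|m\|_Z$, so $2|m|a\ge\|m\|_Z\operatorname{vol}(Z)$.

Adding $[-m,m]$ to a convex body containing $Z$ lengthens each chord parallel to $m$ by $2|m|$. It thus increases the volume by at least $2|m|a$. Now add the segments one at a time. ∎

### A.2 Proof of Proposition 3.1

For later use, we analyze a run of $T'\le T$ rounds with an arbitrary $n\ge1$. Here $\bar p$ and $\mathcal P$ refer to these $T'$ rounds. Put
$$\lambda=k\ln(2T+1),\qquad K=1+\lambda+2T'/n .$$

*Step 1: there are at most $K$ epochs.* Call a completed epoch short if it has at most $n$ rounds, and long otherwise. Since $(k/(k+1))^k\ge1/e$, Lemma A.2 shows that each update multiplies $\operatorname{vol}(Z)$ by at least
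$$\frac1e\Big(1+\sum_j\|m_j\|_Z\Big)\ge\frac1e .$$
In a short epoch, $m_j\in n_j\mathcal C_j$ and Lemma A.1(2) give
$$30\le\sum_jn_jw_j\le4\sum_j\|m_j\|_Z+1 .$$
The factor is then at least $33/(4e)>e$.

An update increases the Euclidean radius of $Z$ by at most $1+\sum_jn_j$. So $Z\subseteq(2T+1)\mathbb B$ throughout, and the number of short epochs exceeds the number of long ones by at most $\lambda$. There are at most $T'/n$ long epochs and at most one unfinished epoch, which proves the claim.

From now on, $j$ ranges over the cells of all epochs. By Lemma A.1(2), the sum of $n_jw_j$ within one epoch is at most $32$. Together with Lemma A.1(3), this gives
$$\sum_tw_{j_t}\le32K,\qquad\sum_j1/w_j\le2MnK.\tag{3}$$

*Step 2: the noise.* Suppose cell $j$ is used in round $t$, and let $q\in\mathcal C_j$ maximize $r_j\cdot q$. By convexity $m_j+q\in(n_j+1)\mathcal C_j$. The new residual therefore has squared norm at most
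$$|r_j+y_t-q|^2\le|r_j|^2+2\big(r_j\cdot y_t-\overline R_{\mathcal C_j}(r_j)\big)+2 .$$
Given the past, $j_t$ and $y_t$ are independent. By (1) and (3), the final residuals satisfy $\mathbb E\sum_jw_j|r_j|^2\le64K$.

Let $\nu_j=\sum_{t:j_t=j}(y_t-p_t)$. Given the past and $j_t$, the vector $y_t-p_t$ has mean zero and second moment at most $1$. Hence $\mathbb E\sum_jw_j|\nu_j|^2\le32K$.

Put $\Xi=\sum_j(|r_j|+|\nu_j|)$. The Cauchy–Schwarz inequality and (3) yield
$$\mathbb E\,\Xi\le\big(\sqrt{128}+\sqrt{64}\big)K\sqrt{Mn}\le20K\sqrt{Mn}.\tag{4}$$

*Step 3: the deficit.* Fix a loss and a cell $j$, and let $z$ be the gamble of the action recommended by $\mathcal C_j$. Since $m_j\in n_j\mathcal C_j$,
$$\sum_{t:j_t=j}d_t=z\cdot S_j-n_j\overline R_{\mathcal C_j}(z)\le z\cdot r_j\le\sqrt k\,|r_j| .$$
Merging cells that coincide as sets can only reduce the sum of positive parts. Thus $\sup_\ell D^+_\ell\le\sqrt k\,\Xi$.

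*Step 4: the premiums.* Fix $z\in[0,1]^k$ and put $f=\overline R_{\mathcal P}(z)\mathbf 1-z$. Then $|f|\le\sqrt k$ and $f\cdot p_t\ge0$ for every $t$. Write $F=\sum_tf\cdot p_t$. We have
$$m_j=\sum_{t:j_t=j}p_t+\nu_j-r_j ,$$
and therefore
$$\sum_jz\cdot m_j\le T'z\cdot\bar p+\sqrt k\,\Xi,\qquad\sum_j|f\cdot m_j|\le F+\sqrt k\,\Xi.\tag{5}$$
The second inequality uses that every $f\cdot p_t$ is nonnegative.

Let $s_i$ be the maximum of $f\cdot v$ over the reserve of epoch $i$. Then $s_1\le\sqrt k$, and F3 gives
$$s_{i+1}\le\frac k{k+1}s_i+\sum_{j\text{ in epoch }i}|f\cdot m_j|+\sqrt k .$$
Summing this recursion and using (5),
$$\sum_is_i\le(k+1)\big(F+\sqrt k\,\Xi+\sqrt kK\big).\tag{6}$$

For $q,q'\in\Delta$ we have $z\cdot(q-q')=f\cdot(q'-q)$. So by Lemma A.1(1), each cell $j$ of epoch $i$ satisfies
$$n_j\overline R_{\mathcal C_j}(z)\le z\cdot m_j+2\delta n_jw_js_i .$$
Sum over all cells, and use (5), (6) and $64\delta(k+1)=\varepsilon\le1$:
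$$\begin{aligned}\sum_t\overline R_{\mathcal Q_t}(z)&\le T'z\cdot\bar p+\sqrt k\,\Xi+64\delta\sum_is_i\\&\le T'z\cdot\bar p+\varepsilon F+\sqrt k(2\Xi+K)\\&=T'\,\overline R_{\mathcal P_\varepsilon}(z)+\sqrt k(2\Xi+K).\end{aligned}$$
This holds on every run, for all $z$ at once. Given a loss, take for $z$ the gamble of the action recommended by $\mathcal P_\varepsilon$. Since $\overline H_\ell(\mathcal Q_t)\le\overline R_{\mathcal Q_t}(z)$, we obtain
$$\sup_\ell\Big(\sum_t\overline H_\ell(\mathcal Q_t)-T'\,\overline H_\ell(\mathcal P_\varepsilon)\Big)\le\sqrt k(2\Xi+K).$$

*Step 5: the choice of $n$.* By (4), both expectations in the proposition are at most
$$41K\sqrt{kMn}.\tag{7}$$
If $T\ge\lambda$, take $T'=T$ and $n=T/\lambda$. Then $K\le4\lambda$, and (7) is at most $164\sqrt{kMT\lambda}$, which is the stated bound. If $T<\lambda$, both quantities are at most $T\le\sqrt{T\lambda}$ for any forecaster. ∎

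### A.3 Proof of Proposition 3.2

Suppose $\operatorname{Err}_T\le\eta$. For $z\in[-1,1]^k$, consider the loss whose only action has the gamble $(z+\mathbf 1)/2$. Since $\mathcal Q_t$ is independent of $y_t$, the deficit bound gives, for every measurable family $\mathcal U$ of forecasts,
$$\mathbb E\sum_{t:\,\mathcal Q_t\in\mathcal U}\big(z\cdot p_t-\overline R_{\mathcal Q_t}(z)\big)\le2\eta.\tag{8}$$
If $z\cdot p_t\le0$ for all $t$, the overcharge bound gives $\mathbb E\sum_t\overline R_{\mathcal Q_t}(z)\le2\eta$. Adding (8) for $\mathcal U=\{\mathcal Q:\overline R_{\mathcal Q}(z)<0\}$, we get in this case
$$\mathbb E\sum_t\big(\overline R_{\mathcal Q_t}(z)\big)_+\le4\eta+\sum_t|z\cdot p_t|.\tag{9}$$

Split the rounds into $L\le T$ consecutive blocks. The first $L-1$ have length $n=\lfloor T/L\rfloor\ge T/(2L)$, and the last takes the remaining rounds. The next lemma says that the error is large if the block can be read off the forecast.

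**Lemma A.3.** *Consider a sequence in which some label has probability $1/2$ in every round. Suppose there are measurable families $\mathcal U_1,\dots,\mathcal U_{L-1}$ such that, for each $j$,*
$$\mathbb E\,\#\{t\le jn:\mathcal Q_t\in\mathcal U_j\}+\mathbb E\,\#\{t>jn:\mathcal Q_t\notin\mathcal U_j\}\le n/128.\tag{10}$$
*Then $\eta\ge\sqrt{LT}/96$.*

*Proof.* Let $J(\mathcal Q)=1+\max\{j:\mathcal Q\in\mathcal U_j\}$, with $\max\emptyset=0$. Call a round $t$ of block $i$ misread if $J(\mathcal Q_t)\ne i$. If $J(\mathcal Q_t)>i$, the round is counted in the first term of (10) for some $j\ge i$. If $J(\mathcal Q_t)<i$, it is counted in the second term for $j=i-1$. So the expected number of misread rounds is at most $T/128$.

Let $z$ be the indicator of the given label minus $1/2$. Then $z\cdot p_t=0$, and the variables $\xi_t=z\cdot y_t$ are independent and uniform on $\{\pm1/2\}$. The partition of the rounds by $J(\mathcal Q_t)$ is coarser than the one by $\mathcal Q_t$. Hence the deficit bound and (9) give
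$$\mathbb E\sum_{i=1}^L\Big(\sum_{t:J(\mathcal Q_t)=i}\xi_t\Big)_+\le2\eta+\mathbb E\sum_t\big(\overline R_{\mathcal Q_t}(z)\big)_+\le6\eta .$$

Write the inner sum as $W_i+G_i$, where $W_i$ is the sum of $\xi_t$ over block $i$. A sum of $n$ independent random signs has expected absolute value at least $\sqrt{n/2}$ (Szarek, 1976). Thus $\mathbb E(W_i)_+\ge\frac14\sqrt{n/2}\ge\frac18\sqrt{T/L}$.

Each $G_i$ is a sum of martingale differences. Only misread rounds contribute, and each contributes to two of the $G_i$. So $\sum_i\mathbb EG_i^2\le T/256$, and hence $\sum_i\mathbb E|G_i|\le\sqrt{LT}/16$. Altogether, $6\eta\ge(\frac18-\frac1{16})\sqrt{LT}$. ∎

Taking $L=1$ proves the claim for $k\in\{2,3\}$. For $k\ge4$, put
$$L=\lfloor\tfrac18\log_{32}T\rfloor,\qquad\theta_i=\tfrac14\,32^{\,i-L},\qquad u_i=\big(\theta_i,\ \theta_i^2,\ \tfrac12,\ \tfrac12-\theta_i-\theta_i^2,\ 0,\dots,0\big).$$
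Let $\sigma_j$ be the sequence that uses $u_{\min(i,j)}$ throughout block $i$. We may assume $\eta\le\sqrt{LT}$. Since $\theta_1^2\ge T^{-1/4}/16$, we then have $8\eta\le n\theta_1^2$ for large $T$.

We verify (10) under $\sigma_L$. Fix $j<L$ and define
$$g=e_2-\theta_je_1,\qquad h_t=\overline R_{\mathcal Q_t}(g),\qquad\mathcal U_j=\{\mathcal Q:\overline R_{\mathcal Q}(g)>256\,\theta_j^2\}.$$
Note that $g\cdot u_i=\theta_i(\theta_i-\theta_j)$.

*Early rounds.* Under $\sigma_j$ we have $g\cdot p_t\le0$ for all $t$, and
$$\sum_t|g\cdot p_t|\le n\theta_j\sum_{i<j}\theta_i\le n\theta_j^2/2 .$$
So (9) gives
$$\mathbb E\sum_{t\le jn}(h_t)_+\le n\theta_j^2.\tag{11}$$
The sequences $\sigma_j$ and $\sigma_L$ agree up to round $jn$, so (11) also holds under $\sigma_L$. By Markov's inequality, the first term of (10) is at most $n/256$.

*Late rounds.* Under $\sigma_L$, apply (8) to $g$ and the complement of $\mathcal U_j$. For $t>jn$ we have $g\cdot p_t\ge32\cdot31\,\theta_j^2$, so each such round with $\mathcal Q_t\notin\mathcal U_j$ contributes at least $512\,\theta_j^2$. By (11) and the display before it, the rounds $t\le jn$ contribute at least $-\frac32n\theta_j^2$ in expectation. The second term of (10) is therefore at most
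$$\frac{2\eta+\frac32n\theta_j^2}{512\,\theta_j^2}\le\frac n{256}.$$

Lemma A.3 now gives $\eta\ge\sqrt{LT}/96$. ∎

### A.4 Proof of Proposition 3.3

If $T<|\mathcal X|\lambda$, the bound is trivial. Otherwise, run a separate copy of the forecaster for each $x$, with $\varepsilon=1$ and $n=T/(|\mathcal X|\lambda)$.

Condition on all the features. The labels seen by copy $x$ are then independent with laws in $\mathcal P_{|x}$, and their number $T_x$ is fixed. Bound (7) applies to this copy with $K_x=1+\lambda+2T_x/n$. Since $\sum_xK_x\le4|\mathcal X|\lambda$, summing over $x$ gives $164\sqrt{kM|\mathcal X|T\lambda}$, as claimed. ∎

### A.5 Proof of Proposition 4.1

In this proof, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

The $p_t$ may be point masses, so the hypotheses hold for each fixed outcome sequence, with the expectation taken over the seed alone. We may therefore generate the outcomes by any random procedure independent of the seed, and then choose the loss as a function of everything that this procedure generated. After rescaling, any loss with values in $[-C,C]$ chosen in this way has expected deficit at most $C\eta$.

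*Step 1: the data.* Let $d=1$ if $k\le4$, and $d=3$ otherwise. Assign to the first $d+2$ labels points $(\xi(y),\zeta(y))\in\mathbb R^d\times\mathbb R$ whose convex hull contains $[-1,1]^{d+1}$ in its interior. Assign the origin to all other labels.

For $|b|\le1$, let $u_b$ be the probability on the first $d+2$ labels under which $(\xi,\zeta)$ has mean $(b,|b|^2)$. Define the gamble
$$g_b(y)=\zeta(y)-2b\cdot\xi(y)+|b|^2 .$$
These gambles are uniformly bounded and satisfy
$$g_b\cdot u_{b'}=|b-b'|^2,\qquad g_{(b+b')/2}=\tfrac12(g_b+g_{b'})-\tfrac14|b-b'|^2\,\mathbf 1.\tag{12}$$
The gamble $g_b$ is not constant on the support of $u_b$. By compactness, its variance under $u_b$ is at least $c$.

Split the rounds into $N$ blocks of length at least $T/(2N)$, and put $\rho=1/(4\sqrt N)$. Let $b_t$ start at $0$ and be constant within blocks. Between blocks it takes a step of the simple random walk on $\rho\mathbb Z^d$, unless $|b_t|>1/2$, in which case it stays where it is. Then $(b_t)$ is a martingale in the unit ball. Given the walk, draw the $y_t$ independently with laws $p_t=u_{b_t}$.

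*Step 2: the available noise.* Put $V=\sqrt N$ if $d=1$, and $V=N$ if $d=3$. The walk visits at most $CV$ sites. Let $L_b$ be the number of blocks spent at site $b$.

Since $\mathbb E|b_T|^2\le N\rho^2=1/16$, the event $G=\{|b_T|\le1/2\}$ has probability at least $3/4$. On $G$ the walk is never stopped. A simple random walk is at its starting point after $j\ge1$ steps with probability at most $Cj^{-d/2}$, so
$$\mathbb E\Big[\mathbf 1_G\sum_bL_b^2\Big]\le CN\sum_{j=1}^Nj^{-d/2}\le CN^2/V .$$
Hölder's inequality gives
$$\tfrac34N\le\mathbb E\Big[\mathbf 1_G\sum_bL_b\Big]\le\Big(\mathbb E\sum_b\sqrt{L_b}\Big)^{2/3}\big(CN^2/V\big)^{1/3},$$
and hence $\mathbb E\sum_b\sqrt{L_b}\ge c\sqrt{NV}$.

Let $W_b=\sum_{t:b_t=b}g_b\cdot y_t$. Given the walk, this is a sum of at least $L_bT/(2N)$ bounded, centered, i.i.d. variables of variance at least $c$. Applying $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}$ conditionally on the walk, we find
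$$\mathbb E\sum_b(W_b)_+\ge c\sqrt{TV}.\tag{13}$$

*Step 3: the forecasts must follow the walk.* Let $q_t$ be the point of $\mathcal Q_t$ nearest to the origin. The deficit bound for the single action $-g_{b_T}$, together with the width bound, gives
$$\mathbb E\sum_tg_{b_T}\cdot(q_t-y_t)\le C\eta .$$
The map $b\mapsto g_b\cdot(q_t-y_t)$ is affine. Given the seed, and the walk and the outcomes up to round $t$, the mean of $b_T$ is $b_t$. So we may replace $b_T$ by $b_t$ in the $t$-th term. Since $\mathbb E[g_{b_t}\cdot y_t]=0$, a second use of the width bound yields
$$\mathbb E\sum_th_t\le C\eta,\qquad\text{where }h_t=\overline R_{\mathcal Q_t}(g_{b_t}).$$

Next consider the loss whose actions are the zero gamble and all $g_b$ with $b\in\frac\rho2\mathbb Z^d$ and $|b|\le1$. Write its premium in round $t$ as $-\pi_t$, so that $\pi_t\ge0$ and $h_t\ge-\pi_t$. By (12), every action has nonnegative expected loss under $p_t$. The deficit bound therefore gives $\mathbb E\sum_t\pi_t\le C\eta$, and hence also $\mathbb E\sum_t(h_t)_+\le C\eta$.

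Put $\tau=\rho^2/8$. Call round $t$ good if $h_t<\tau$ and $\pi_t<\tau$, and let $\beta$ be the number of other rounds. Markov's inequality gives
$$\mathbb E\beta\le CN\eta.\tag{14}$$
In a good round, every visited site $b\ne b_t$ has $\overline R_{\mathcal Q_t}(g_b)>\tau$. Otherwise, (12) and sublinearity would give
$$\overline R_{\mathcal Q_t}\big(g_{(b+b_t)/2}\big)\le\tau-\rho^2/4=-\tau,$$
contradicting $\pi_t<\tau$.

*Step 4: a loss that collects the noise.* For a set $A$ of visited sites, consider the loss whose actions are the constant $\tau$ and the $g_b$ with $b\in A$. Let $z_t^A$ be the gamble chosen in round $t$. Its premium is at most $\tau$, and $z_t^A\cdot p_t\ge0$. So the deficit is at least
$$\sum_tz_t^A\cdot(y_t-p_t)-\tau T=\sum_{b\in A}W_b-U^A-\tau T,$$
where
$$U^A=\sum_t\big(\mathbf 1\{b_t\in A\}\,g_{b_t}-z_t^A\big)\cdot(y_t-p_t).$$
In a good round, the agent chooses $g_{b_t}$ if $b_t\in A$, and the constant otherwise. The corresponding term of $U^A$ thus vanishes.

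Condition on the walk and the seed, and fix $A$. Then $U^A$ is a sum of bounded martingale differences, and whether a round is good is determined before its outcome. Hoeffding's lemma gives
$$\mathbb E\exp\big(sU^A-Cs^2\beta\big)\le1\quad\text{for every }s>0 .$$
Sum over the at most $2^{CV}$ sets $A$, apply Jensen's inequality, and remove the conditioning. This gives $\mathbb E\max_AU^A\le CV/s+Cs\,\mathbb E\beta$. Using (14) and optimizing over $s$,
$$\mathbb E\max_AU^A\le C\sqrt{VN\eta}.$$

Now choose $A=\{b:W_b>0\}$, which does not depend on the seed. By (13),
$$C\eta\ge c\sqrt{TV}-C\sqrt{VN\eta}-T/N .$$
Take $N=\lceil C_0T^{1-\alpha_k}\rceil$ for a large absolute constant $C_0$. For both values of $d$ we have $\sqrt{TV}\ge T^{\alpha_k}$ and $T/N\le T^{\alpha_k}/C_0$, so the last term is at most half of the first. It follows that $\eta\ge c\sqrt{TV}$ or $\eta\ge cT/N$. In either case, $\eta\ge cT^{\alpha_k}$. ∎

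### A.6 Proof of Proposition 4.2

*Part 1.* The hypotheses imply $\operatorname{Err}_T\le\eta$, so (8) and Lemma A.3 apply. Use the blocks and the sequences $\sigma_j$ of Appendix A.3, now with
$$L=\lceil T^{1/7}\rceil,\qquad u_i=\Big(\frac i{2L},\ \frac12-\frac i{2L},\ \frac12,\ 0,\dots,0\Big),\qquad\mathcal U_j=\Big\{\mathcal Q:\overline R_{\mathcal Q}(e_1)>\frac{2j+1}{4L}\Big\}.$$
For $i<L$, the premium hypothesis under $\sigma_i$, applied to the single action $e_1$, gives
$$\mathbb E\sum_{t\le in}\Big(\overline R_{\mathcal Q_t}(e_1)-\frac i{2L}\Big)_+\le\eta .$$
As before, this also holds under $\sigma_L$. Hence the first term of (10) is at most $4L\eta$.

Now apply (8) under $\sigma_L$ to $e_1$ and the complement of $\mathcal U_j$. Each of the first $j$ blocks contributes at least $-\eta$ in expectation. Each later round with $\mathcal Q_t\notin\mathcal U_j$ contributes at least $1/(4L)$. So the second term of (10) is at most $4L(j+2)\eta$, and the two terms total at most $12L^2\eta$.

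Either $12L^2\eta>n/128$, or Lemma A.3 applies. Thus
$$\eta\ge c\min\big\{T/L^3,\ \sqrt{LT}\big\}\ge c'T^{4/7}.$$

*Part 2.* Identify both the features and the labels with $\mathbb Z_k$. Given any $p_1,\dots,p_T$, draw $y_t'\sim p_t$, draw $x_t$ uniformly and independently, and set $y_t=y_t'+x_t$. Under every law in this data model, the label is uniform. So for a loss with a single action $z$ that depends only on the label, the optimal IP score is the average of $z$. Apply the premium hypothesis to $z=e_i$ and $z=\mathbf 1-e_i$ for each $i$. By (2), this gives $\mathbb E\sum_t\operatorname{wd}(\mathcal Q_t)\le k\eta$.

Now regard the $x_t$ as part of the seed, and shift the labels of each $\mathcal Q_t$ by $-x_t$. The result is a forecaster without features for the outcomes $y_t'$, with the same widths. Its deficit for a loss $\ell'$ equals the deficit of the original forecaster for the loss $\ell^x_a(y)=\ell'_a(y-x)$, and so has expectation at most $\eta$. Proposition 4.1 gives $k\eta\ge cT^{\alpha_k}$. ∎
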